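# A Resolution Law for Total Variation Optical Flow on Random Textures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether minimizing the $L^1$-$L^2$-TV optical flow energy with a non-linearized data term returns the true motion. The images are grey-scale, and the second frame is piecewise linear with a random texture at pixel scale. At points around which the true flow has small energy density on all scales, we bound the error of every global minimizer. The bound is independent of the image size and of the magnitude of the displacement. For a square moving over a static background, with independent pixel values and fixed weights, this gives recovery when the displacement is below a constant multiple of the side length. Above another constant multiple, the expected error is of the order of the displacement, for all weights. A discrete model with truncated total variation has no such limit: its linear programming relaxation recovers arbitrary integer translations on regions of polylogarithmic size with high probability.

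## 1 Introduction

We consider the estimation of motion between two grey-scale images $f_0,f_1$ on $\Omega=(0,N)^2$, with lengths measured in pixels. Given weights $\alpha_1,\alpha_2\ge0$, a displacement field $\mathbf u:\Omega\to\mathbb R^2$ is sought as a minimizer of

$$
E(\mathbf u):=\alpha_1\|f_1(\cdot+\mathbf u)-f_0\|_{L^1}+\frac{\alpha_2}{2}\|f_1(\cdot+\mathbf u)-f_0\|_{L^2}^2+\int_\Omega|D\mathbf u|_F. \tag{1}
$$

For $\alpha_2=0$ this is the TV-$L^1$ model, cf. [18]. Hilb, Langer and Alkämper [10, Sect. 6.4] treat (1) by repeated linearization, so-called warping [5], and solve the resulting convex problems by a semi-smooth Newton method. They point out two obstacles. The data provide one equation for two unknowns (the aperture problem), and linearization misrepresents large displacements. Their results resemble the ground truth, and they leave open how much a better choice of parameters could improve them. This raises the question of when the minimizers of (1) are the true motion at all.

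The analysis of variational optical flow, starting from the model in [11], has mainly concerned existence and uniqueness, see e.g. [3, 14]. Multiscale schemes have been analyzed under a rigidity hypothesis on the deformation [13] and for translations [16]. In practice small, fast objects are lost. This is commonly attributed to coarse-to-fine optimization [6, 17] and has motivated more global strategies [9, 15]. For discrete labeling problems, local exactness of the linear programming relaxation is known under a stability hypothesis on the instance [12]. We are not aware of an earlier estimate of the distance between the global minimizers of (1) and the true motion.

We prove such an estimate and identify its range of validity. We assume that every pixel value of $f_1$ has a bounded conditional density given the others, and for the positive results that $\alpha_1$ is bounded away from zero.

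1. **Recovery (Theorem 4.1).** Suppose the true flow has energy at most $c_0r^2$ in every square of radius $r\ge1$ around a point, for a small constant $c_0$. Then the error of every global minimizer near that point is bounded by the local energy density plus an exponentially small term, times a random factor whose moments are bounded independently of $N$. Non-rigid motion, motion edges, noise and occlusion are allowed within this hypothesis.

2. **Loss (Theorem 5.1, Corollary 5.1).** Let the pixel values be independent and identically distributed, and let a square of side $\ell$ move by $a$ over a static background. For fixed weights and $|a|\le c\ell$, the expected error away from edges and occlusions is at most $Ce^{-c\sqrt\ell}$. For all weights it is at least $|a|/2-C\ell$, where $|a|/2$ is the error of the zero flow. Thus the loss of small, fast objects is a property of the energy, and no optimizer or choice of weights can prevent it.

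3. **Removal of the limit (Theorem 6.1).** Truncate the discrete total variation at height of order $\log N$. Then a linear program of polynomial size satisfies a local error bound with high probability. For fixed weights it recovers noise-free integer translations of any length exactly, at the centers of regions of radius $C\log N\log\log N$.

The main tool is a Hardy-type inequality valid for all pairs of flows of bounded variation simultaneously. It is proved by a Peierls-type count combined with small-ball estimates. The use of a random minimal scale is borrowed from stochastic homogenization [2], and the differential inequality in Sect. 4 follows De Giorgi's method. The second result is reminiscent of the removal of small features by $L^1$-TV denoising [7], except that here a larger fidelity weight does not help. For matchings of independent random fields in a different setting, see [4].

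Our thresholds are sharp only up to constants, which are far from practical values. We do not prove convergence of the warping algorithm.

Section 2 fixes the setting, and Sect. 3 contains the probabilistic estimate and the Hardy inequality. Recovery is proved in Sect. 4 and loss in Sect. 5. Section 6 treats the truncated discrete model.

## 2 Preliminaries

### 2.1 Basic Terminology

We write $e_1=(1,0)$, $B(z,r)$ for the open Euclidean ball, and $\mathbf w_Q$ for the mean of $\mathbf w$ over $Q$. The total variation of $\mathbf w$ in $Q$, with respect to the Frobenius norm, is $|D\mathbf w|(Q)$. For $K>0$ we set

$$d_K(w):=\min\{|w|,K\},\qquad w\in\mathbb R^2,$$

so that $d_K(w-w')$ is a metric.

For $x_0\in\overline\Omega$ and $0<r\le N$ let $Q_r=Q_r(x_0):=\Omega\cap(x_0+(-r,r)^2)$. This is a rectangle with sides between $r$ and $2r$, and $Q_N=\Omega$. On $Q=Q_r$ the Poincaré inequalities

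$$
\|\mathbf w-\mathbf w_Q\|_{L^2(Q)}\le C|D\mathbf w|(Q),\qquad \|\mathbf w-\mathbf w_Q\|_{L^1(Q)}\le Cr|D\mathbf w|(Q) \tag{2}
$$

hold with an absolute constant. If $\mathbf w$ vanishes on half of $Q$, the mean can be omitted. For these and the other standard facts on $BV$ used below we refer to [1, Chap. 3].

### 2.2 Problem Formulation

Cut all unit cells of the lattice $\mathbb Z^2$ along parallel diagonals, and let $\phi_z$, $z\in\mathbb Z^2$, be the piecewise linear hat functions. As in the finite element spaces of [10], the second frame is

$$f_1=\sum_z\xi_z\phi_z,\qquad \xi_z\in[0,1].$$

In particular, $f_1$ is $\sqrt2$-Lipschitz. Our texture assumption reads as follows.

**(A1)** For every $z\in\mathbb Z^2\cap\overline\Omega$, the conditional law of $\xi_z$ given all other pixel values has a density bounded by $L\ge1$.

It holds, for example, for an arbitrary fixed image carrying an additional independent texture with bounded density. We extend $f_1$ to $\mathbb R^2$ by independent uniformly distributed values, which preserves (A1). The first frame $f_0:\overline\Omega\to[0,1]$ is any Borel function and may depend on $f_1$.

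Let

$$
\psi(x,w):=\alpha_1|f_1(x+w)-f_0(x)|+\tfrac{\alpha_2}2|f_1(x+w)-f_0(x)|^2,\qquad E(\mathbf u;Q):=\int_Q\psi(x,\mathbf u)\,dx+|D\mathbf u|(Q).
$$

By a *minimizer* we mean a global minimizer of $E=E(\cdot\,;\Omega)$ over

$$\mathcal A:=\{\mathbf u\in BV(\Omega)^2:\ x+\mathbf u(x)\in\overline\Omega\text{ a.e.}\}.$$

Minimizers exist by the direct method, but need not be unique. The search range is the whole image.

Fix $\alpha_0\in(0,1]$. The constants $c,C>0$ depend only on $L$ and $\alpha_0$. If $\alpha_1\ge\alpha_0$, then

$$
|f_1(x+w)-f_1(x+w')|\le\alpha_0^{-1}\big(\psi(x,w)+\psi(x,w')\big). \tag{3}
$$

## 3 Distinctive Textures

### 3.1 Matching Along Chains

A *chain* of length $K$ is a sequence $p=(p_1,\dots,p_K)$ in $\mathbb R^2$. We think of it as the image of $K$ consecutive pixels of a row under a flow. For two chains define

$$
M(p,q):=\sum_{j=1}^{K-1}\big(d_K(p_{j+1}-p_j-e_1)+d_K(q_{j+1}-q_j-e_1)\big)+\sum_{j=1}^K|f_1(p_j)-f_1(q_j)|.
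$$

**Definition 3.1** The image $f_1$ is *$K$-distinctive on $U\subseteq\mathbb R^2$*, with constant $C_0$, if

$$
\max_j d_K(p_j-q_j)\le C_0M(p,q) \tag{4}
$$

for all chains $p,q$ of length $K$ such that $p_j,q_j\in U$ for at least one $j$.

Inequality (4) excludes both distant false matches and arbitrarily small slips along level lines.

**Proposition 3.1** *Assume (A1). There are $C_0$ and $K_0\ge2$, depending only on $L$, such that for every $z\in\mathbb R^2$ and every integer $K\ge K_0$ the image $f_1$ is $K$-distinctive on $B(z,e^K)$ with probability at least $1-e^{-K}$.*

*Proof* Choose $\delta>0$ with $1/\delta\in\mathbb N$ and $(2L\delta)^{1/64}\le e^{-83}$. Next choose $0<\theta\le\delta/24$ and $K_0$ such that, for all $K\ge K_0$,

$$
(3/\delta)^{8(1+\theta K/\delta)}\le e^K,\qquad (2e^K+4K+2)^2\le e^{3K}. \tag{5}
$$

Set $C_0:=1+1/\theta$, and suppose that $p,q$ violate (4).

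*Step 1: Reduction.* We have $M:=M(p,q)<K/C_0$, so the truncations in $M$ are inactive. Hence the differences $p_j-q_j$ vary by at most $M$, and $\min_j|p_j-q_j|>(C_0-1)M=M/\theta$. With $s:=\min\{1,\min_j|p_j-q_j|\}>0$ we obtain

$$M\le\theta Ks.$$

Moreover, $p_1,q_1\in B(z,e^K+2K)$.

*Step 2: Freezing.* Split $\{1,\dots,K\}$ into consecutive blocks. A block starting at $i$ contains all $j\ge i$ for which

$$\sum_{i\le l<j}\big(|p_{l+1}-p_l-e_1|+|q_{l+1}-q_l-e_1|\big)\le\delta s.$$

The number $b$ of blocks satisfies $b\le1+\theta K/\delta$. In the block starting at $i$ put $\tilde p_j:=p_i+(j-i)e_1$ and $\tilde q_j:=q_i+(j-i)e_1$. Then $|\tilde p_j-\tilde q_j|\ge s$, and the Lipschitz bound gives

$$
\sum_j|f_1(\tilde p_j)-f_1(\tilde q_j)|\le(\theta+\sqrt2\delta)Ks\le3\delta Ks. \tag{6}
$$

Let $m_j,n_j\in\mathbb Z^2$ be the componentwise integer parts of $\tilde p_j,\tilde q_j$. Both advance by $e_1$ within a block. Therefore

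$$
W:=\sum_{j<K}\big(|m_{j+1}-m_j-e_1|_1+|n_{j+1}-n_j-e_1|_1\big)\le\sqrt2M+4(b-1)\le K/4. \tag{7}
$$

*Step 3: Linear forms.* Let $Z_j:=(m_j+\{0,1\}^2)\cup(n_j+\{0,1\}^2)$. Then

$$f_1(\tilde p_j)-f_1(\tilde q_j)=\sum_{\zeta\in Z_j}c_{j,\zeta}\xi_\zeta,\qquad c_{j,\zeta}:=\phi_\zeta(\tilde p_j)-\phi_\zeta(\tilde q_j).$$

Hat functions reproduce affine functions, so $\tilde p_j-\tilde q_j=\sum_\zeta c_{j,\zeta}(\zeta-\tilde p_j)$. With $t:=|\tilde p_j-\tilde q_j|\ge s$ this yields

$$\max_\zeta|c_{j,\zeta}|\ge\frac{t}{8(t+\sqrt2)}\ge\frac s{20}.$$

Divide the coefficients by this maximum and round them towards zero to multiples of $\delta$. We obtain linear forms $X_j$ in $(\xi_\zeta)_{\zeta\in Z_j}$ with coefficients in $\delta\mathbb Z\cap[-1,1]$, at least one of modulus $1$. Within a block they are translates of each other. By (6),

$$
\sum_j|X_j|\le60\delta K+8\delta K=68\delta K. \tag{8}
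$$

*Step 4: Counting.* We count all families $(m_j,n_j,X_j)_j$ with the structure described in Steps 1–3.

- By (5) there are at most $e^{6K}$ choices of $(m_1,n_1)$.
- The increments in (7) form a vector $k\in\mathbb Z^{4(K-1)}$ with $|k|_1\le K$. There are at most $2^K\sum_k2^{-|k|_1}\le2^K3^{4K}\le e^{6K}$ such vectors.
- There are at most $2^K$ partitions into blocks.
- By (5) there are at most $(3/\delta)^{8b}\le e^K$ choices of coefficients.

In total there are at most $e^{14K}$ families.

*Step 5: One family.* Call $j$ a *record* of $(m_j)$ if the first coordinate of $m_j$ exceeds all previous ones. Let $W_m$ be the contribution of $(m_j)$ to $W$. The first coordinate advances in total by at least $K-1-W_m$. Its running maximum increases only at records, and then by at most $1+|m_j-m_{j-1}-e_1|_1$. Hence there are at least $K-2W_m$ records. Arguing likewise for $(n_j)$, we find at least $K-2W\ge K/2$ indices which are records of both sequences.

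A node belongs to $Z_j$ for at most four of these indices, so each such $Z_j$ meets at most $32$ of the sets, including itself. Greedy selection gives a set $J$ of at least $K/64$ indices with pairwise disjoint $Z_j$.

For $j\in J$ pick a node whose coefficient in $X_j$ has modulus $1$, and condition on all other pixel values. This fixes $X_i$ for $i\in J\setminus\{j\}$, while $X_j$ has a density bounded by $L$. The conditional expectation of $e^{-|X_j|/\delta}$ is thus at most $2L\delta$. Removing the factors one at a time gives

$$\mathbb E\prod_{j\in J}e^{-|X_j|/\delta}\le(2L\delta)^{K/64}\le e^{-83K}.$$

By Markov's inequality, (8) has probability at most $e^{-15K}$. Summing over the families of Step 4 concludes the proof. $\square$

From now on $C_0$ and $K_0$ are fixed. For $z\in\mathbb Z^2$ we define the *texture scale* $k(z)$ as the least integer $k\ge K_0$ such that $f_1$ is $K$-distinctive on $B(z,e^K)$ for all integers $K\ge k$. Proposition 3.1 gives

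$$
\mathbb P(k(z)>t)\le Ce^{-t},\qquad t\ge0. \tag{9}
$$

### 3.2 A Hardy Inequality for Flows

**Lemma 3.1** *Let $Q=Q_r(x_0)$, let $K\le r$, and let $f_1$ be $K$-distinctive on $U$. For $\mathbf u,\mathbf w\in BV(Q)^2$ let $G$ be the set of $x\in Q$ with $x+\mathbf u(x)\notin U$ or $x+\mathbf w(x)\notin U$. Then*

$$
\int_Qd_K(\mathbf u-\mathbf w)\le2C_0K\Big(|D\mathbf u|(Q)+|D\mathbf w|(Q)+\int_Q|f_1(x+\mathbf u)-f_1(x+\mathbf w)|\,dx\Big)+2K|G|.
$$

*Proof* Up to a null set, cover $Q$ by rectangles $Q'=(t,t+K)\times I\subseteq Q$ with overlap at most two. For $x\in(t,t+1)\times I$ put

$$x_j:=x+(j-1)e_1,\qquad p_j:=x_j+\mathbf u(x_j),\qquad q_j:=x_j+\mathbf w(x_j).$$

If some $x_j$ lies outside $G$, then (4) applies. Otherwise all $x_j$ lie in $G$. In both cases

$$\sum_jd_K\big(\mathbf u(x_j)-\mathbf w(x_j)\big)\le C_0K\,M(p,q)+K\,\#\{j:x_j\in G\}.$$

Integrate in $x$ and use

$$\int_{(t,t+K-1)\times I}|\mathbf u(x+e_1)-\mathbf u(x)|\,dx\le|D\mathbf u|(Q'),$$

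together with the same bound for $\mathbf w$. Summation over the rectangles gives the claim. $\square$

A first consequence concerns the operator $T\mathbf v:=\nabla f_1\cdot\mathbf v$ of the linearized model in [10], whose infinite-dimensional kernel is the aperture problem.

**Corollary 3.1** *Assume (A1), and let $K$ be an integer with $\max\{K_0,\log N\}\le K\le N$. With probability at least $1-e^{-K}$,*

$$\|\mathbf v\|_{L^1(\Omega)}\le2C_0K\big(|D\mathbf v|(\Omega)+\|T\mathbf v\|_{L^1(\Omega)}\big)\qquad\text{for all }\mathbf v\in BV(\Omega)^2.$$

*Proof* With this probability $f_1$ is $K$-distinctive on a neighborhood of $\overline\Omega$. For bounded $\mathbf v$, apply Lemma 3.1 to $(t\mathbf v,0)$, divide by $t$ and let $t\to0^+$. For general $\mathbf v$, project its values onto large balls centered at the origin. This does not increase the right-hand side. $\square$

## 4 Recovery by Global Minimizers

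Let $\mathbf u^\dagger\in\mathcal A$ be a reference flow, to be thought of as the true motion. For $x_0\in\overline\Omega$ and $1\le R\le N$ we measure its energy density by

$$\sigma(R):=\sup_{1\le r\le R}\frac{E(\mathbf u^\dagger;Q_r(x_0))}{r^2}.$$

The following comparison is the only place in this section where minimality is used.

**Lemma 4.1** *Let $\mathbf u$ be a minimizer and $y(r):=\int_{Q_r}|\mathbf u-\mathbf u^\dagger|\,dx$. Then*

$$E(\mathbf u;Q_r)\le E(\mathbf u^\dagger;Q_r)+y'(r)\qquad\text{for a.e. }r\in(0,N).$$

*Proof* The flow equal to $\mathbf u^\dagger$ in $Q_r$ and to $\mathbf u$ elsewhere belongs to $\mathcal A$. For a.e. $r$ its total variation is

$$|D\mathbf u^\dagger|(Q_r)+|D\mathbf u|(\Omega\setminus\overline{Q_r})+\int_{\Omega\cap\partial Q_r}|\mathbf u-\mathbf u^\dagger|\,d\mathcal H^1.$$

By the coarea formula, $y$ is absolutely continuous and the last term equals $y'(r)$. Comparing energies proves the claim. $\square$

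We can now state the main result.

**Theorem 4.1** *Assume (A1) and $\alpha_1\ge\alpha_0$. There are $c_0,c,C>0$, depending only on $L$ and $\alpha_0$, such that almost surely the following holds for all $f_0$, $\mathbf u^\dagger\in\mathcal A$ and $x_0\in\overline\Omega$ with $\sigma(N)\le c_0$. Let $z$ be a lattice point nearest to $x_0+\mathbf u^\dagger_{Q_1}$, and let $k:=k(z)$. Then every minimizer $\mathbf u$ satisfies*

$$
\int_{Q_1(x_0)}|\mathbf u-\mathbf u^\dagger|\,dx\le Ck^3\Big(\sigma(R)+R^3\exp\Big(-\frac{cR}{k+\log R}\Big)\Big),\qquad1\le R\le N. \tag{10}
$$

*If $\mathbf u^\dagger$, $x_0$, $R$ and $\bar\sigma$ are deterministic, and $\sigma(N)\le c_0$ and $\sigma(R)\le\bar\sigma$ almost surely, then the left-hand side is bounded, for all minimizers at once, by a random variable with expectation at most $C(\bar\sigma+e^{-c\sqrt R})$.*

*Proof* Put $\mathbf v:=\mathbf u-\mathbf u^\dagger$ and $H(r):=E(\mathbf u;Q_r)+E(\mathbf u^\dagger;Q_r)$. Lemma 4.1 and minimality give

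$$
y'(r)\ge H(r)-2\sigma(R)r^2\quad\text{for a.e. }r\in(1,R),\qquad H(N)\le2c_0N^2. \tag{11}
$$

We assume $c_0\le1$. The constants $C_1,C_2,C_3,c_1$ below do not otherwise depend on $c_0$.

*Step 1: Localization.* Let $1\le r\le N$ and $y(r)\le2r^3$, so that $|\mathbf v_{Q_r}|\le2r$. For $1\le t\le t'\le\min\{2t,N\}$, inequality (2) gives

$$|\mathbf u^\dagger_{Q_t}-\mathbf u^\dagger_{Q_{t'}}|\le Ct^{-1}|D\mathbf u^\dagger|(Q_{t'})\le Ct.$$

Summing over dyadic scales yields $|\mathbf u^\dagger_{Q_r}-\mathbf u^\dagger_{Q_1}|\le Cr$.

By (2) and Chebyshev's inequality, both $\mathbf u$ and $\mathbf u^\dagger$ are within $r$ of their means over $Q_r$ outside a set of area at most $CH(r)$. Outside this set, $x+\mathbf u(x)$ and $x+\mathbf u^\dagger(x)$ therefore lie in $B(z,C_1r)$, for some $C_1\ge1$. On this ball $f_1$ is $K(r)$-distinctive, where

$$K(r):=k+\lceil\log(C_1r)\rceil.$$

If in addition $K(r)\le r$, then Lemma 3.1 and (3) imply

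$$
\int_{Q_r}d_{K(r)}(\mathbf v)\,dx\le C_2K(r)H(r). \tag{12}
$$

*Step 2: Large errors.* We keep the assumptions of Step 1 and omit the argument $r$. By (12), the set $A:=\{x\in Q_r:|\mathbf v|>K\}$ has area at most $C_2H$.

If $C_2H\le r^2/2$, the function $(|\mathbf v|-K)_+$ vanishes on half of $Q_r$. Its total variation is at most $H$, so (2) gives

$$\int_{Q_r}(|\mathbf v|-K)_+\,dx\le|A|^{1/2}\,CH\le CH^{3/2}.$$

If $C_2H>r^2/2$, then directly $y\le2r^3\le CH^{3/2}$. In both cases there is $C_3\ge1$ with

$$
y\le C_3(KH+H^{3/2}),\qquad\text{hence}\qquad H\ge c_1\min\{y/K,\,y^{2/3}\},\quad c_1:=\frac1{2C_3}. \tag{13}
$$

Set $\varepsilon:=c_1/24$. Choose $r_*=Ck\ge1$ such that $K(r)\le\varepsilon r$ for all $r\ge r_*$. If $r_*\le r\le N$ and $y\le\varepsilon^3r^3$, the minimum in (13) is at least $y/(\varepsilon r)$. Consequently

$$
H\ge\frac{5y}r+\frac{c_1}2\min\{y/K,\,y^{2/3}\}. \tag{14}
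$$

Now fix $c_0\le\varepsilon^3$ so small that $C_3\big(2\varepsilon c_0+(2c_0)^{3/2}\big)<\varepsilon^3$.

*Step 3: An a priori bound.* Let $r_*\le N$. We claim that

$$
y(r)<\varepsilon^3r^3\qquad\text{for all }r\in[r_*,N]. \tag{15}
$$

Since $|\mathbf v|\le\sqrt2N$, inequality (13) applies at $r=N$. Together with (11) and the choice of $c_0$, it proves (15) at $r=N$.

If (15) fails, let $r_1<N$ be the largest radius at which it fails, and put $w(r):=y(r)-\varepsilon^3r^3$. Then $w(r_1)=0$, and (14) holds on $[r_1,N]$. By (11),

$$w'\ge\frac{5w}r+2(\varepsilon^3-c_0)r^2\ge\frac{5w}r$$

a.e. on this interval. Thus $r^{-5}w$ is non-decreasing and $w(N)\ge0$, a contradiction.

*Step 4: Decay.* Let $2r_*\le R\le N$, and now put $K:=K(R)$ and $w(r):=y(r)-\sigma(R)r^3$. By (11), (14) and (15),

$$w'\ge\frac{5w}r+\frac{c_1}2\min\{y/K,\,y^{2/3}\}\qquad\text{a.e. on }[r_*,R].$$

Suppose $w(r_*)>0$. Then $0<w\le y$ on the whole interval, and so

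$$\Big(\frac Kw+w^{-2/3}\Big)w'\ge\frac{c_1}2.$$

Integration gives

$$K\log\frac{w(R)}{w(r_*)}+3w(R)^{1/3}\ge\frac{c_1R}4.$$

By (15) we have $3w(R)^{1/3}\le3\varepsilon R=c_1R/8$, whence $w(r_*)\le R^3e^{-c_1R/(8K)}$. This bound is trivial if $w(r_*)\le0$. Therefore

$$y(1)\le y(r_*)\le\sigma(R)r_*^3+R^3e^{-c_1R/(8K)}.$$

Since $K\le C(k+\log R)$, this proves (10).

If $R<2r_*$, the exponential in (10) is bounded below by a positive constant, and it suffices to show $y(1)\le Ck^3$. For $r_*\le N$ this follows from (15). For $r_*>N$ it follows from $|\mathbf v|\le\sqrt2N$.

Finally, if $\mathbf u^\dagger$ and $x_0$ are deterministic, then so is $z$. The last assertion follows from (9) and (10) by distinguishing $k\le\sqrt R$ and $k>\sqrt R$. $\square$

**Remark 4.1** If $\mathbf u^\dagger$ is $\eta$-Lipschitz on $Q_R$ and violates brightness constancy there by at most $\delta$, then $\sigma(R)\le C(\eta+\alpha_1\delta+\alpha_2\delta^2)$. Motion edges and occlusions outside $Q_R$ enter only through the hypothesis $\sigma(N)\le c_0$. By the Hardy–Littlewood maximal inequality, this hypothesis fails on a set of points $x_0$ of area at most $CE(\mathbf u^\dagger)$.

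**Remark 4.2** The linear dependence on $\sigma$ is optimal. Take $\alpha_1=1$, $\alpha_2=0$, $\mathbf w(x):=\min\{\delta,N-x\cdot e_1\}e_1$ and $f_0:=f_1(\cdot+\mathbf w)$. Both reference flows $0$ and $\mathbf w$ have $\sigma(N)\le C\delta$, and they differ by $\delta$ away from the right boundary.

## 5 Loss of Fast Objects

We now show that a hypothesis on the large scales cannot be dispensed with. Throughout this section the pixel values $\xi_z$ are independent and identically distributed with a density bounded by $L$.

Let $O$ be a closed square of side $\ell\ge1$ with vertices in $\mathbb Z^2$. Let $a\in\mathbb Z^2\setminus\{0\}$, and suppose that $O$ and $O+a$ lie in $\overline\Omega$. The first frame is piecewise linear with nodal values

$$
f_0(z):=\begin{cases}\xi_{z+a}&\text{if }z\in O,\\ \xi'_z&\text{if }z\in(O+a)\setminus O,\\ \xi_z&\text{otherwise.}\end{cases}
$$

Here the $\xi'_z$ are further independent copies, representing the background that is occluded in the second frame. The true motion $\mathbf u^\dagger$ equals $a$ on $O$ and $0$ elsewhere.

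**Theorem 5.1** *There is a random variable $V$ with $\mathbb EV\le C\ell^2$ such that, for all $\alpha_1,\alpha_2\ge0$, every minimizer satisfies*

$$|D\mathbf u|(\Omega)\le V,\qquad\|\mathbf u-\mathbf u_\Omega\|_{L^2(\Omega)}\le CV.$$

*The constant $C$ is absolute. In particular, it does not depend on $a$.*

*Proof* We construct a false match with small total variation which minimizes the data term at every point. Let $\tilde f$ be the pointwise projection of $f_0$ onto the interval $f_1(\overline\Omega)$. Call a unit cell in $\overline\Omega$ *affected* if it meets $O\cup(O+a)$. There are at most $18\ell^2$ affected cells, and $f_0=f_1$ on all other cells.

For an affected cell $q$ and an integer $1\le t\le N$, consider the window of nodes in $\overline\Omega$ within distance $t$, in the maximum norm, of the lower left vertex of $q$. It contains at least $(t+1)^2$ nodes. Let $t_q\le N$ be the least $t$ for which the window contains nodes $z_-,z_+$ with

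$$f_1(z_-)\le\tilde f\le f_1(z_+)\qquad\text{on }q.$$

If $t_q>t$, one of the four vertex values of $f_0$ on $q$ lies strictly above or strictly below all values of $f_1$ in the window. Each vertex value is either one of these values or an independent copy. By exchangeability, $\mathbb P(t_q>t)\le8/(t+1)^2$, and hence $\mathbb Et_q\le7$.

For $s\in[f_1(z_-),f_1(z_+)]$ define

$$\tau(s):=\min\{\tau\in[0,1]:f_1(z_-+\tau(z_+-z_-))\ge s\}.$$

The function $\tau$ is non-decreasing, and by continuity $f_1$ equals $s$ at the corresponding point. Put

$$\mathbf w(x):=z_-+\tau(\tilde f(x))(z_+-z_-)-x,\qquad x\in q,$$

and $\mathbf w:=0$ on unaffected cells. Then $x+\mathbf w(x)\in\overline\Omega$ and $f_1(x+\mathbf w(x))=\tilde f(x)$ for a.e. $x$. Thus $\psi(x,\mathbf w(x))\le\psi(x,\mathbf u(x))$ a.e. for every $\mathbf u\in\mathcal A$.

On each of the two triangles of $q$, the function $\tau\circ\tilde f$ is a monotone function of an affine function and takes values in $[0,1]$. Its level sets are cut out by straight lines, so by the coarea formula its variation in the open triangle is at most $\sqrt2$. Also $|z_+-z_-|+|\mathbf w|\le Ct_q$ on $q$. Adding the jumps across the edges, we obtain $\mathbf w\in\mathcal A$ and

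$$|D\mathbf w|(\Omega)\le C\sum_{q\text{ affected}}t_q=:V.$$

For a minimizer, $E(\mathbf u)\le E(\mathbf w)$ now implies $|D\mathbf u|(\Omega)\le V$. The second estimate follows from (2). $\square$

The construction uses that the images have a single channel. We make no corresponding claim for color images.

To compare Theorems 4.1 and 5.1, let $\ell\ge8$ and let $O'$ be the square of side $\ell/2$ concentric with $O$. Let $B'\subseteq\overline\Omega$ be a square of side $\ell/2$ at distance at least $\ell/4$ from $O\cup(O+a)$ in the maximum norm. Define

$$\operatorname{err}(\mathbf u):=\frac1{|O'\cup B'|}\int_{O'\cup B'}|\mathbf u-\mathbf u^\dagger|\,dx.$$

The zero flow has error $|a|/2$.

**Corollary 5.1 (Resolution law)** *In the setting of this section the following holds.*

*(i) If $\alpha_1\ge\alpha_0$ and $(1+\alpha_1+\alpha_2)|a|\le c\ell$, then the errors of all minimizers are bounded above by a random variable with expectation at most $Ce^{-c\sqrt\ell}$.*

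*(ii) The errors of all minimizers, for all $\alpha_1,\alpha_2\ge0$, are bounded below by a random variable with expectation at least $|a|/2-C\ell$.*

*Proof* (i) The function $\psi(x,\mathbf u^\dagger(x))$ vanishes except on affected cells outside $O$. These have total area at most $C|a|\ell$, so

$$E(\mathbf u^\dagger)\le C(1+\alpha_1+\alpha_2)|a|\ell.$$

For $x_0\in O'\cup B'$ we have $\sigma(\ell/8)=0$. Hence $\sigma(N)\le64E(\mathbf u^\dagger)/\ell^2\le c_0$ if $c$ is small. Cover $O'\cup B'$ by at most $C\ell^2$ sets $Q_1(x_0)$ and apply Theorem 4.1 with $R=\ell/8$.

(ii) By Theorem 5.1 and the Cauchy–Schwarz inequality, the mean of $|\mathbf u-\mathbf u_\Omega|$ over $O'\cup B'$ is at most $CV/\ell$. Every constant flow has error at least $|a|/2$. Therefore $\operatorname{err}(\mathbf u)\ge|a|/2-CV/\ell$. $\square$

## 6 Discretization: A Truncated Model

The obstruction in Sect. 5 arises because a motion edge costs an amount proportional to its jump. Inequality (4) only charges jumps up to height $K$, which suggests truncating the regularizer. Truncated penalties are common in practice, see e.g. [9].

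Let $P:=\mathbb Z^2\cap\overline\Omega$, and write $x\sim x'$ for horizontal or vertical neighbors. For each $x\in P$ let $\Lambda_x\subseteq\overline\Omega-x$ be a finite non-empty set of displacements, not necessarily integer. The discrete energy of a labeling $\mathbf u_x\in\Lambda_x$ is

$$\sum_x\psi(x,\mathbf u_x)+\sum_{x\sim x'}d_K(\mathbf u_x-\mathbf u_{x'}),$$

where each edge is counted once. Its standard relaxation [8] reads

$$
\min_{\mu}\ \sum_x\int\psi(x,w)\,d\mu_x(w)+\sum_{x\sim x'}\mathcal W(\mu_x,\mu_{x'}). \tag{16}
$$

Here $\mu_x$ is a probability measure on $\Lambda_x$, and $\mathcal W$ is the optimal transport distance for the cost $d_K$. This is a linear program with $O(N^2\max_x|\Lambda_x|^2)$ variables. We round a solution by choosing $\hat{\mathbf u}_x\in\Lambda_x$ to minimize $\int d_K(w-\hat{\mathbf u}_x)\,d\mu_x(w)$.

For a reference labeling $\mathbf u^\dagger$ define the local energy

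$$h_x:=\psi(x,\mathbf u^\dagger_x)+\sum_{x':\,x'\sim x}d_K(\mathbf u^\dagger_x-\mathbf u^\dagger_{x'}).$$

**Theorem 6.1** *Assume (A1) and $\alpha_1\ge\alpha_0$, and let $K$ be an integer with $\max\{K_0,\log N\}\le K\le N$. There are $\kappa,C>0$, depending only on $L$ and $\alpha_0$, such that with probability at least $1-e^{-K}$ the following holds for all $f_0$, all reference labelings, all rounded solutions of (16) and all $x_0\in P$:*

$$
\sum_x\omega_x\,d_K(\hat{\mathbf u}_x-\mathbf u^\dagger_x)\le CK\sum_x\omega_xh_x,\qquad\omega_x:=e^{-\kappa|x-x_0|/K}. \tag{17}
$$

*If moreover all labels are integer and $h_x=0$ for $|x-x_0|\le CK\log(K+\alpha_1+\alpha_2)$, then $\hat{\mathbf u}_{x_0}=\mathbf u^\dagger_{x_0}$.*

*Proof* By Proposition 3.1 we may assume that $f_1$ is $K$-distinctive on $\overline\Omega$. Let $\kappa\le1$, and let $\mu$ solve (16). Write $\mu_x^\dagger$ for the Dirac measure at $\mathbf u_x^\dagger$, and put $\eta_x:=\mathcal W(\mu_x,\mu_x^\dagger)$.

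We compare $\mu$ with $\mu'_x:=(1-\omega_x)\mu_x+\omega_x\mu_x^\dagger$. Consider an edge with $\omega_x\le\omega_{x'}$, and pass through the measure $(1-\omega_x)\mu_{x'}+\omega_x\mu_{x'}^\dagger$. Convexity of $\mathcal W$ and the triangle inequality give

$$\mathcal W(\mu'_x,\mu'_{x'})\le(1-\omega_x)\mathcal W(\mu_x,\mu_{x'})+\omega_xd_K(\mathbf u^\dagger_x-\mathbf u^\dagger_{x'})+(\omega_{x'}-\omega_x)\eta_{x'}.$$

Since $\omega_{x'}-\omega_x\le\kappa\omega_{x'}/K$, optimality of $\mu$ implies

$$
I:=\sum_x\omega_x\int\psi(x,\cdot)\,d\mu_x+\sum_{x\sim x'}\min\{\omega_x,\omega_{x'}\}\mathcal W(\mu_x,\mu_{x'})\le\sum_x\omega_xh_x+\frac{4\kappa}K\sum_x\omega_x\eta_x. \tag{18}
$$

Cover each row of $P$ by runs $x_1,\dots,x_K$ of consecutive pixels, with overlap at most two. On one run, compose optimal couplings of neighboring measures to a Markov chain $(w_1,\dots,w_K)$ with marginals $\mu_{x_j}$. Apply (4) to $p_j=x_j+w_j$ and $q_j=x_j+\mathbf u^\dagger_{x_j}$, use (3), and average over the chain. This yields

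$$\sum_{j=1}^K\eta_{x_j}\le CK\Big(\sum_{j<K}\mathcal W(\mu_{x_j},\mu_{x_{j+1}})+\sum_{j=1}^K\int\psi(x_j,\cdot)\,d\mu_{x_j}+\sum_{j=1}^Kh_{x_j}\Big).$$

The weights on a run differ by a factor of at most $e$. Multiplying by them and summing over the runs, we find a constant $C_4\ge1$, independent of $\kappa$, with

$$\sum_x\omega_x\eta_x\le C_4K\Big(I+\sum_x\omega_xh_x\Big).$$

Insert (18) and choose $\kappa:=1/(8C_4)$ to obtain $\sum_x\omega_x\eta_x\le4C_4K\sum_x\omega_xh_x$. The rounding rule gives $d_K(\hat{\mathbf u}_x-\mathbf u^\dagger_x)\le2\eta_x$, which proves (17).

Finally, $h_x\le4K+\alpha_1+\alpha_2$ for every $x$. If $h_x=0$ for $|x-x_0|\le R$, then (17) implies

$$d_K(\hat{\mathbf u}_{x_0}-\mathbf u^\dagger_{x_0})\le CK^3(K+\alpha_1+\alpha_2)e^{-\kappa R/(2K)}.$$

For $R\ge CK\log(K+\alpha_1+\alpha_2)$ with $C$ large, the right-hand side is less than $1$. Two integer labels at distance less than $1$ coincide. $\square$

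Consider again the scene of Sect. 5, with fixed weights, large $N$, all integer labels and $K=\lceil\log N\rceil$. With probability at least $1-1/N$, the linear program (16) returns the exact displacement at every pixel of $O'$ as soon as $\ell\ge C\log N\log\log N$, however large $a$ is. By Corollary 5.1, the minimizers of (1) have expected error of order $|a|$ on the same scene once $|a|\ge C\ell$.
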